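# Two Limits on the Convergence Theory of Homotopy Based Algorithms for Mixed Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Billups' algorithm for mixed complementarity problems alternates a damped Newton method with a probability one homotopy. On a bounded box it drives a merit function to zero whenever the homotopy can be tracked. We show that two natural strengthenings of this guarantee are false.

First, the homotopy need not favor minimizers. For every even $k$ with $2\le k\le n$, there is a coercive $C^\infty$ function on $\mathbb R^n$ whose homotopy ends, from almost every starting point, at a nondegenerate critical point of Morse index $k$. In even dimensions, a polynomial objective on a box can send the smoothed homotopy close to a global maximizer with probability arbitrarily near one.

Second, the iterates need not converge when the homotopy is restarted where Newton's method stalls. We construct a polynomial problem in two variables, with five singular solutions, on which every infinite run diverges. If the smoothing parameters are rational and each homotopy stops on first meeting its tolerance, almost every starting point gives such a run. Accuracy $\epsilon$ then costs $\Theta(\log(1/\epsilon))$ homotopy calls, which matches Billups' upper bound.

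**Keywords:** Complementarity problems, homotopy methods, restarts, counterexamples.

## 1 Introduction

This paper asks how much more can be proved about the algorithm of Billups [4]. That algorithm applies a damped Newton method to a reformulation $H(x)=0$ of a mixed complementarity problem. When Newton's method stalls, it follows a probability one homotopy [8, 14] for a smoothed system until the residual has dropped by a fixed factor. The theory has two parts. On a bounded box, the zero curve leads to some zero of the smoothed system [4, Theorem 3.3]. If the curves are tracked successfully, the residual falls geometrically [4, Theorem 3.1]. Neither part says which solution is approached, or whether the iterates settle on one. Related results on reaching a solution or a stationary point appear in [5, 15].

There are reasons to hope for more. For a gradient map, the homotopy begins as the path of proximal points of its starting point, and the restarted homotopy resembles a proximal point method. With short steps, proximal and gradient methods avoid critical points of negative curvature from almost every start [12]. For polynomial objectives, bounded sequences generated by descent and proximal methods converge [1, 3].

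We show that neither property carries over.

- **The solution reached.** For a $C^\infty$ objective, the homotopy can end at a critical point of any prescribed positive even Morse index with probability one. Odd indices cannot occur at a nondegenerate endpoint, so parity is the only restriction.
- **The iterates.** On one polynomial problem in the plane, every sufficiently late restart abandons the solution it starts beside and travels to another. This holds for all linesearch parameters, provided that backtracking is bounded as in [4] and the homotopy starts at the point where Newton's method stalled.

Several ingredients have precedents. A path of minimizers can turn into a path of saddle points or maximizers at a turning point [10]. The new feature here is that this can be forced for almost all starting points at once. Our orientation and degree arguments are standard [2, 11]. Newton's method is known to behave erratically at irregular singularities [9], and our local model is in that spirit. Bolte and Pauwels [7] give nonconvergent trajectories of many methods, including central paths, using nonpolynomial objectives with nonisolated minimizers. The impossibility theorem of [13] concerns continuous dynamics and uses a continuum of equilibria. Our divergent example is polynomial and has finitely many solutions. We know of no earlier result giving either of the two conclusions above.

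Section 2 collects background. Section 3 studies the endpoint of a single homotopy, and Section 4 studies the restarted algorithm. Section 5 gives conclusions.

## 2 Background

Throughout, $\mathbb B=[-1,1]^n$ and $F:\mathbb R^n\to\mathbb R^n$ is $C^2$. The problem MCP$(F,\mathbb B)$ asks for $x$ with $\operatorname{mid}(x_i+1,x_i-1,F_i(x))=0$ for all $i$. When $F=\nabla f$, these are the first order conditions for minimizing $f$ over $\mathbb B$.

### 2.1 MCP Reformulation and Smoothing

We use the Fischer–Burmeister reformulation and the Kanzow smoother implemented in [4]. For $\mu\ge0$, put

$$\phi_\mu(a,b)=a+b-\sqrt{a^2+b^2+2\mu},\qquad \psi_\mu(x,f)=\phi_\mu\bigl(x+1,-\phi_\mu(1-x,-f)\bigr).$$

Let $(H_\mu)_i(x)=\psi_\mu(x_i,F_i(x))$, $H=H_0$ and $\theta=\frac12\|H\|^2$. We need three facts.

**(R1)** The zeros of $H$ are the solutions of the MCP, and $|\psi_\mu-\psi_0|\le3\sqrt{2\mu}$ [4, Section 2].

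**(R2)** The function $\psi_0$ is analytic except at $(\pm1,0)$, and $\psi_\mu$ is analytic for $\mu>0$. For $|x|<1$, $\psi_\mu(x,f)$ is jointly analytic in $(x,f,\mu)$, and $\psi_0(x,f)=f+O(f^2)$. Hence $H_\mu-H=O(\mu)$ in the $C^1$ norm on compact subsets of $\operatorname{int}\mathbb B$.

**(R3)** We have $\|H(x)\|\to\infty$ as $\|x\|\to\infty$, and $x^\top H_\mu(x)>0$ for large $\|x\|$.

To check (R3), note that $\phi_0$ is nondecreasing in each argument and $\phi_0\le\min$. It follows that $|\psi_0|\le4$ for $|x|\le1$. For $|x|>1$, $\psi_0$ has the sign of $x$ and modulus at least $(2-\sqrt2)(|x|-1)$. Now apply (R1).

### 2.2 Homotopy Methods

For a $C^2$ map $G:\mathbb R^n\to\mathbb R^n$ and a starting point $a$, which we call the *anchor*, let

$$\rho_a(\lambda,x)=\lambda G(x)+(1-\lambda)(x-a).$$

The *zero curve* $\gamma_a$ is the maximal arc of zeros that starts at $(0,a)$, has $\lambda<1$, and along which $\nabla\rho_a$ has rank $n$. The anchor is *regular* if the rank is $n$ at every zero with $0\le\lambda<1$. In that case $\gamma_a$ is a connected component of this set of zeros. The following result is from [8, 14]; see also [4, Section 2.3].

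**Proposition 2.1** *Almost every anchor is regular. Suppose that $a$ is regular and $\gamma_a$ is bounded, which holds if $x^\top G(x)\ge0$ for all large $\|x\|$. Then $\lambda\to1$ along $\gamma_a$, and the accumulation points of $x$ are zeros of $G$. If $\nabla G$ is nonsingular at one of them, then $\gamma_a$ has finite length and ends there.*

At any zero with $0\le\lambda\le1$ and $x\ne a$,

$$G(x)=s\,(a-x),\qquad s=(1-\lambda)/\lambda\ge0. \tag{1}$$

We shall also use the standard orientation of the zero set [2]. Let $J=\lambda\nabla G+(1-\lambda)I$ and

$$\tau=(\tau_\lambda,\tau_x)=\bigl(\det J,\ -\operatorname{adj}(J)\,\partial_\lambda\rho_a\bigr).$$

Then $\nabla\rho_a\,\tau=0$. Up to sign, the entries of $\tau$ are the maximal minors of $\nabla\rho_a$, so $\tau\ne0$ exactly where the rank is $n$. At zeros with $\lambda>0$,

$$\tau_x=\operatorname{adj}(J)(x-a)/\lambda. \tag{2}$$

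Since $\tau_\lambda=1$ at $(0,a)$, the curve $\gamma_a$ always runs in the direction of $\tau$. In particular, a nonsingular endpoint $\bar x$ satisfies

$$\det\nabla G(\bar x)>0. \tag{3}$$

### 2.3 The Hybrid Algorithm

Figure 1 restates the algorithm of [4, Figures 1 and 2] with convergence tolerance zero. Its parameters are $\alpha,\sigma,\beta\in(0,1)$ and a positive integer $m_{\max}$.

> **Figure 1: Iteration $k$ of the hybrid algorithm**
>
> **Step 1** [Newton phase] Start at $x=x^k$. Let $V=\nabla H(x)$, or an element of $\partial_BH(x)$ if $H$ is not differentiable at $x$. If $V$ is nonsingular, put $d=-V^{-1}H(x)$ and look for the largest $h\in\{1,\alpha,\dots,\alpha^{m_{\max}}\}$ with
> $$\theta(x+hd)\le(1-2\sigma h)\,\theta(x). \tag{4}$$
> If there is one, move to $x+hd$ and repeat. When no move is possible, set $\tilde x^k=x$ and $r_k=\|H(\tilde x^k)\|$.
>
> **Step 2** [Smoothing] Choose $\mu_k>0$ with $3\sqrt{2n\mu_k}\le\beta r_k/2$.
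>
> **Step 3** [Homotopy call] Follow the zero curve for $G=H_{\mu_k}$ and $a=\tilde x^k$. Let $x^{k+1}$ be any point in the closure of its $x$-projection with $\|H_{\mu_k}(x^{k+1})\|\le\beta r_k/2$.

A run stops only if it lands exactly on a solution or Step 3 has no point to return. Otherwise we call it *infinite*.

The anchor is left unspecified in [4], and we take the current point. We measure the residual in Step 2 at $\tilde x^k$, as the proof of [4, Theorem 3.1] does. Curves are tracked exactly, and the scaling heuristic of [4, Section 4.3] is not used.

By (R1), $\|H(x^{k+1})\|\le\beta r_k$. Thus $O(\log(1/\epsilon))$ successful homotopy calls give $\theta<\epsilon$.

## 3 The Endpoint of the Zero Curve

By (1), a planar zero curve cannot cross a closed curve on which $G$ never points toward the anchor. We build such a barrier around a minimizer without creating a second minimizer.

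**Lemma 3.1** *There are $\kappa\in(0,1)$, a $C^\infty$ function $g$ on $\mathbb R^2$, and a simple closed polygon $\Pi$ enclosing the origin, with the following properties.*

1. *Both $\Pi$ and the support of $g-\frac12\|x\|^2$ lie in $\{\kappa<\|x\|<1\}$.*
2. *All critical points of $g$ are nondegenerate, and the origin is the only local minimizer.*
3. *At no point of $\Pi$ is $\nabla g$ a nonnegative multiple of $e_2=(0,1)$.*

**Proof** We lay a ridge obliquely across the $x_2$-axis and put a ripple on its crest. Choose $b\in C_c^\infty(-1,1)$ with $b(u)=10(1-u^2)$ for $|u|\le\frac12$. Choose a nonnegative $A\in C_c^\infty(-3,3)$ equal to $1$ on $[-2,2]$. Put $K(x_1,\zeta)=A(\zeta)\,b(x_1-\zeta)$, and fix $R>10+\sup|\partial_\zeta K|$.

Next choose $c_1,c_2\in C_c^\infty(-\frac14,\frac14)$ with

$$c_1(0)=1,\qquad c_2(0)=0,\qquad c_2'(0)=-2R,\qquad \sup|c_1''|\,\sup|c_2|<1.$$

With $\zeta=x_2-R$, define

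$$g(x)=\tfrac12\|x\|^2+K(x_1,\zeta)+c_1(x_1)c_2(\zeta).$$

On the square $|x_1|,|\zeta|\le\frac14$ we have $\partial_1^2g<-18$. On the rest of the support of $K$ we have $\partial_2g>0$. Hence every nonzero critical point lies inside the square and is not a local minimizer.

Let $\Pi$ have the successive vertices

$$(4,R+\tfrac92),\quad(-\tfrac12,R),\quad(\tfrac12,R),\quad(-4,R-\tfrac92),\quad(-4,-1),\quad(4,-1).$$

We check property 3 on each side.

- On the first side, $x_1-\zeta=-\frac12$ and $\zeta\ge0$, so $\partial_1g=x_1+10A(\zeta)>0$.
- On the second side, $\partial_1g=-19x_1$. At $x_1=0$ we have $\partial_2g=-R<0$.
- On the third side, $x_1-\zeta=\frac12$ and $\zeta\le0$, so $\partial_1g=x_1-10A(\zeta)<0$.
- On the vertical sides $\partial_1g=\pm4$, and on the bottom side $\partial_2g=-1$.

A $C^2$-small perturbation supported in the square makes all critical points nondegenerate [11] and preserves these conclusions. Finally, replace $g(x)$ by $L^{-2}g(Lx)$ and $\Pi$ by $\Pi/L$ for large $L$, and take $\kappa$ small. □

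We now use rotated copies of $g$ at different scales. By compactness there is $\omega\in(0,\pi/3)$ such that the angle between $\nabla g$ and $e_2$ exceeds $3\omega$ on $\Pi$. Fix an integer $N>\pi/\omega$, and let $Q$ be the rotation through $2\pi/N$. For a set $I$ of nonnegative integers, define

$$f_I(x)=\kappa^{2j}g(\kappa^{-j}Q^{-j}x)\qquad\text{if }\kappa^{j+1}\le\|x\|\le\kappa^j\text{ and }j\in I,$$

and $f_I(x)=\frac12\|x\|^2$ elsewhere. Let $\Pi_j=\kappa^jQ^j\Pi$.

**Lemma 3.2** *Suppose that $I$ contains $j_0,\dots,j_0+N-1$ and that $\kappa^{j_0}<\|a\|\sin\omega$. Suppose that on each of $\Pi_{j_0},\dots,\Pi_{j_0+N-1}$, the map $G$ is nonzero and makes an angle less than $\omega$ with $\nabla f_I$. Then $\|x\|>\kappa^{j_0+N}$ along $\gamma_a$.*

**Proof** One of these $N$ indices $j$ has $Q^je_2$ within angle $\omega$ of $a$. For $x\in\Pi_j$, the vector $a-x$ is within angle $\omega$ of $a$, and hence within $2\omega$ of $Q^je_2$. On the other hand, $G(x)$ makes an angle greater than $2\omega$ with $Q^je_2$. So (1) fails on $\Pi_j$. The curve starts outside $\Pi_j$ and therefore stays outside. The disc $\|x\|\le\kappa^{j_0+N}$ lies inside $\Pi_j$. □

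The *Morse index* of a nondegenerate critical point is the number of negative eigenvalues of the Hessian. By (3), it is even at any nondegenerate endpoint.

**Theorem 3.3** *Let $k$ be even, with $2\le k\le n$. There is a coercive $C^\infty$ function $f$ on $\mathbb R^n$, with a unique local minimizer, such that for almost every anchor the zero curve for $G=\nabla f$ has finite length and ends at a nondegenerate critical point of Morse index $k$. When $k=n$, this point is a strict local maximizer.*

**Proof** First let $n=2$ and $I=\{0,1,2,\dots\}$. The origin is the unique global minimizer of $g$. Hence for $0<\|x\|\le1$,

$$0<f_I(x)\le C\|x\|^2,\qquad \|\nabla^mf_I(x)\|\le C_m\|x\|^{2-m}.$$

Let $\chi(t)=te^{-1/t}$ for $t>0$, and $\chi(0)=0$. Since $\chi$ is flat at zero, $\hat f=\chi\circ f_I$ is $C^\infty$. Since $\chi'>0$ on $(0,\infty)$, composing with $\chi$ preserves the gradient directions and the Hessian signatures at nonzero critical points. Also $x^\top\nabla\hat f(x)>0$ for $\|x\|\ge1$.

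Let $a\ne0$ be regular. Lemma 3.2 applies with $j_0$ large, so $\gamma_a$ stays away from the origin. All other critical points are nondegenerate. By Proposition 2.1, the curve has finite length and ends at one of them. The Hessian there is not positive definite, and its determinant is positive by (3). It is therefore negative definite.

For general $n$ and $k$, take

$$f(x)=\sum_{i=1}^{k/2}\hat f(x_{2i-1},x_{2i})+\tfrac12\sum_{i>k}x_i^2 .$$

Almost every anchor is regular and has its first $k/2$ coordinate pairs nonzero and regular for $\nabla\hat f$. The projection of $\gamma_a$ to $(\lambda,x_{2i-1},x_{2i})$ is connected, so it lies on the corresponding planar zero curve. For $i>k$ we have $x_i=(1-\lambda)a_i$. Thus $\gamma_a$ is bounded and $\lambda\to1$, and each pair tends to a nondegenerate local maximizer of $\hat f$. □

The next theorem gives a polynomial example in the setting of [4, Theorem 3.3].

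**Theorem 3.4** *Let $n$ be even and $\epsilon>0$. There are a polynomial $f$ and $\mu_0>0$ with the following properties.*

1. *All solutions of MCP$(\nabla f,\mathbb B)$ are interior nondegenerate critical points of $f$.*
2. *Let $0<\mu<\mu_0$. For almost every anchor whose pairs $(a_{2i-1},a_{2i})$ all have norm at least $\epsilon$, the zero curve for $H_\mu$ has finite length and ends within $O(\mu)$ of a global maximizer of $f$ over $\mathbb B$.*

**Proof** By the product argument just given, it suffices to treat $n=2$. Choose $j_0$ with $\kappa^{j_0}<\min(\frac12,\epsilon\sin\omega)$, and let $I=\{j_0,\dots,j_0+N-1\}$. Then $f_I$ is smooth and has finitely many critical points, all nondegenerate.

We first raise all local maxima to one common height exceeding $\max_{\mathbb B}f_I$. For a local maximizer $\bar x$, take a small component of a superlevel set containing $\bar x$. On this component add $\vartheta\circ f_I$ to $f_I$, where $\vartheta$ is smooth, nondecreasing, and zero near the boundary level. This changes neither gradient directions nor critical points.

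Approximate the resulting function in $C^2(\mathbb B)$ by a polynomial $p$ with the same values and gradients at the critical points. If the approximation is close, $p$ has the same critical points in $\mathbb B$, with the same indices, and its interior local maximizers are global maximizers over $\mathbb B$. Also $x_i\partial_ip>0$ on the sides $|x_i|=1$, so the MCP has no boundary solutions.

Put $f=cp$ with $c>0$ small. By (R2), $H=c\nabla p+O(c^2)$ on the polygons $\Pi_j$, $j\in I$. Thus $H$ satisfies the angle hypothesis of Lemma 3.2, and so does $H_\mu$ for small $\mu$.

At each solution $\nabla H=\nabla^2f$. By (R1)–(R3) and the implicit function theorem, for small $\mu$ the map $H_\mu$ has exactly one zero near each solution and no others. Each zero is within $O(\mu)$ of its solution and has a Jacobian determinant of the same sign. Lemma 3.2 excludes the zero near the minimizer as an endpoint, and (3) excludes those near saddle points. □

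For an analytic objective with a strict local minimizer, probability one cannot be attained.

**Proposition 3.5** *Let $f$ be real analytic, with a strict local minimizer $x^*$. For every regular anchor sufficiently near $x^*$, the zero curve for $\nabla f$ converges to $x^*$.*

**Proof** Take $x^*=0$. The set of $x\ne0$ at which $\nabla f(x)$ is a nonpositive multiple of $x$ is semianalytic. If it accumulated at $0$, the curve selection lemma would give an analytic arc in it issuing from $0$. Initially $\|x\|$ increases along this arc, so $f$ does not increase. This contradicts strict minimality.

Hence some closed ball about $0$ misses the set, and in particular contains no other critical point. By compactness, (1) fails on its boundary for all $a$ near $0$. The curve stays in the ball, and Proposition 2.1 applies. □

## 4 Divergence of the Hybrid Algorithm

In this section $n=2$. We design a solution near which Newton's method stalls and from which the homotopy is expelled. We then connect five such solutions so that an expelled curve does not return.

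### 4.1 A Local Model

Let $(y,z)$ be orthonormal coordinates centered at a point, and use the same frame for vectors. For $\nu=\pm1$, define

$$M_\nu(y,z)=-(\nu y^5+w^2,\ w),\qquad w=z-y^2.$$

The origin is the only zero. It has topological index $\nu$, and $\nabla M_\nu(0)=\operatorname{diag}(0,-1)$. Near the origin, $\|M_\nu\|$ is comparable to $|y|^5+|w|$, and so is at least a constant times $\|x\|^5$.

**Lemma 4.1** *For $G=M_\nu$, the following hold in a small disc about the origin.*

1. *Let $a=0$. The zeros of $\rho_a$ with $x\ne0$ and $0\le\lambda\le\frac23$ form two arcs, which we call exits. Their projections are tangent to the two halves of the $z$-axis. On them, $\lambda\to\frac12$ and $\tau_x=(0,z)+o(|z|)$ as $x\to0$. If $\nu=-1$, there are no other zeros with $x\ne0$ and $0\le\lambda\le1$.*
2. *Let $\nu=1$ and $a=-(e_y,e_z)$ with $e_y\ne0$. The zeros near $(1,0)$ form a regular arc whose projection is tangent to the $y$-axis. On it, $\lambda<1$ where $ye_y>0$ and $\lambda>1$ where $ye_y<0$. The vector $\tau_x$ is nonzero and points from the first half to the second.*
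3. *For $x\ne0$, $M_1(x)$ is not a positive multiple of $x$.*

**Proof** In part 1, equation (1) reads

$$\nu y^5+w^2=sy,\qquad w=sz .$$

If $s\ge\frac12$, the first equation gives $y=O(z^2)$. Write $y=z^2Y$ with $Y$ bounded. The equations become $s=1-z^3Y^2$ and $Y=s+\nu z^8Y^5/s$. By the implicit function theorem they have a unique solution, with $Y=1+O(z^3)$ and $s=1+O(z^3)$. Along it $J\to\operatorname{diag}(\frac12,0)$, and (2) gives the formula for $\tau_x$.

If $\nu=-1$ and $0\le s<\frac12$, then $z=y^2/(1-s)$, so $y\ne0$. The first equation gives

$$y^4+s=s^2y^3/(1-s)^2\le2s|y|^3,$$

which is impossible for small $y$.

In part 2, the equations are $y^5+w^2=s(e_y+y)$ and $w=s(e_z+z)$. Their derivative with respect to $(s,w)$ at the origin is nonsingular. So $s$ and $w$ are smooth functions of $y$, with $s=y^5/e_y+O(y^6)$ and $w=O(y^5)$. At $(1,0)$, formula (2) gives $\tau_x=(-e_y,0)$.

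In part 3, $M_1(x)=sx$ with $s>0$ and $x\neq0$ would give $y^4+s+s^2y^3/(1+s)^2=0$. This is impossible for $|y|<1$. □

### 4.2 Connecting the Solutions

**Proposition 4.2** *For every $c>0$ there is a $C^\infty$ map $G_0:\mathbb R^2\to\mathbb R^2$, bounded by $c$ on the unit disc, with the following properties.*

1. *$G_0(x)$ is a positive multiple of $x$ for $\|x\|\ge\frac12$.*
2. *$G_0$ has exactly five zeros. Near each it equals $M_1$ or $M_{-1}$ in suitable orthonormal coordinates. No zero lies on either coordinate axis of another.*
3. *There are $\delta,\eta>0$ such that the following holds. Let $G$ be a $C^2$ map within $\eta$ of $G_0$ in the $C^1$ norm on $\|x\|\le\frac12$. Let $a$ be within $\eta$ of a zero $x^*$ of $G_0$. Then every point of the zero curve $\gamma_a$ for $G$ with $\|x-x^*\|<\delta$ satisfies*
$$\|G(x)\|\ge\tfrac34\|G(a)\|. \tag{5}$$

**Proof** Identify $\mathbb R^2$ with $\mathbb C$. Let $P_0,P_1,P_2$ be the vertices, in counterclockwise order, of an equilateral triangle inscribed in the circle $\|x\|=\frac14$. Indices are taken modulo 3. Near each $P_i$, set $G_0=M_1$, with the $z$-axis pointing away from the origin. We measure angles at $P_i$ in degrees, counterclockwise from this axis. Then $P_{i+1}$ lies at angle $150$ and $P_{i-1}$ at angle $210$.

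*The arcs.* We draw six smooth arcs $\Gamma_{ij}$ from $P_i$ to $P_j$, for $i\ne j$, that are disjoint except at their ends. The arc $\Gamma_{ij}$ begins as an exit at $P_i$. It ends as the half arc with $\lambda<1$ given by Lemma 4.1(2) at $P_j$ for the anchor $P_i$.

Take two small concentric circles about each $P_i$. Inside the inner circle, and slightly beyond it, the four arcs at $P_i$ are the pieces just described. Continue them to the outer circle by interpolating their polar angles as in Table 1, where

$$m_0=1,\qquad m_1=m_2=0 .$$

The four angles stay in order and span less than $360$, so the arcs do not meet. Outside the outer circles, join corresponding ends by straight segments and round the corners. Then $\Gamma_{i,i+1}$ runs just inside the triangle and $\Gamma_{i+1,i}$ just outside it.

**Table 1: Angles at $P_i$, correct to within two degrees**

| Arc | Polar angle, inner circle | Polar angle, outer circle | $\arg(-G_0)$, outer circle |
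|---|---|---|---|
| $\Gamma_{i+1,i}$ | $-90$ | $149-360m_i$ | $-30$ |
| $\Gamma_{i,i+1}$ | $0$ | $151-360m_i$ | $150-360m_i$ |
| $\Gamma_{i-1,i}$ | $90$ | $209-360m_i$ | $30$ |
| $\Gamma_{i,i-1}$ | $180$ | $211-360m_i$ | $210-360m_i$ |

*The map near the arcs.* Near the interior of $\Gamma_{ij}$, write $G_0(x)=-q(x)(x-P_i)$ with $q$ complex valued. For the anchor $P_i$, the zeros with $0<\lambda<1$ lie over the points where $q$ is real and positive, and there $q=s$. At such a point $J=-\lambda Z\nabla q$, where $Z$ is the matrix of multiplication by $x-P_i$. So (2) gives

$$\tau_x=\|x-P_i\|^2\,(-\partial_2\operatorname{Im}q,\ \partial_1\operatorname{Im}q). \tag{6}$$

By Lemma 4.1, on both end pieces $\tau_x$ points along $\Gamma_{ij}$ from $P_i$ to $P_j$. By (6), $\operatorname{Im}q$ has positive normal derivative toward the right of the arc on both pieces.

Along the middle of the arc, take $\operatorname{Re}q=1$, and let $\operatorname{Im}q$ be the signed distance to the arc, positive on the right. Join these definitions by a partition of unity, leaving $G_0$ unchanged within the inner circles. Along the whole open arc, $q$ is then real and positive, and the normal derivative of $\operatorname{Im}q$ is positive. Thus $\Gamma_{ij}$ lifts to a regular arc of zeros for the anchor $P_i$.

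*Filling in.* Set $G_0(x)=x$ on a neighborhood of $\|x\|\ge\frac12$. The arcs and the inner discs leave five regions in $\|x\|<\frac12$: three lenses, a central triangle, and an outer ring. We compute the winding number of $G_0$ around the boundary of each.

By Lemma 4.1(3), on an inner circle a continuous branch of $\arg(-G_0)$ stays within $180$ of the polar angle. Along $\Gamma_{ij}$, the vector $-G_0$ has the direction of $x-P_i$. Continuing this branch outward along the four arcs gives the last column of Table 1. After one full turn, the first entry $-30$ becomes $330$.

Along the straight segments the argument is nearly constant. With the region kept on the left, each corner therefore contributes one entry of the last column minus the next. The contributions at $P_i$ are:

- $-180+360m_i$ to each of the two adjacent lenses;
- $120-360m_i$ to the central triangle;
- $-120-360m_i$ to the ring.

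The ring also receives $360$ from the circle $\|x\|=\frac12$. Winding numbers are integers, so the small errors do not matter. The lens between $P_i$ and $P_{i+1}$ has winding number $m_i+m_{i+1}-1$. The triangle has $1-\sum m_i$, and the ring has $-\sum m_i$. Hence one lens and the ring have winding number $-1$, and the other three regions have $0$.

Place a copy of $M_{-1}$ on a small disc in each of those two regions, with centers and axes in general position. Every remaining region is connected and has total boundary winding number zero. By Hopf's extension theorem [11], $G_0$ extends over it without zeros. The extension can be smoothed while keeping the definitions near the discs, the arcs and the exterior.

Finally, multiply by a positive smooth function equal to $1$ near the five zeros, so that $\|G_0\|\le c$ on the unit disc. This preserves the conditions on $q$. Properties 1 and 2 now hold.

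*Property 3.* Let $D$ be the closed disc of radius $\delta$ about a zero $x^*$. Take $\delta$ so small that $G_0$ is the model on $D$, Lemma 4.1 applies, and $\nabla G_0$ is within $\frac1{12}$ of $\operatorname{diag}(0,-1)$. For $G=G_0$ and $a=x^*$, there are exactly four zeros on the boundary of the cylinder $C=[0,\frac23]\times D$:

- $(0,x^*)$, where $\tau_\lambda=1$;
- $(\frac23,x^*)$, where $\tau_\lambda=-\frac19$;
- one point on each exit.

The vector $\tau$ is transverse to the boundary at all four. It points into $C$ at the first two and out of $C$ at the exits. This configuration persists under small $C^1$ changes of $G$ and small changes of $a$. So $\gamma_a$ can leave $C$ only at a perturbed exit point.

At a zero in $C$ we have $a=x+tG(x)$ with $0\le t\le2$. Hence $G(a)=(I+t\bar A)G(x)$, where $\bar A$ is the average of $\nabla G$ over the segment from $x$ to $a$. For $\eta<\min(\delta,\frac1{12})$ we have $\|I+t\bar A\|\le\frac43$, which gives (5). It remains to show that after leaving $C$, the curve does not return to $\operatorname{int}D$.

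Suppose $\nu=-1$. By Lemma 4.1(1), the exit points are the only zeros on all of $[0,1]\times\partial D$, and this also persists. Both are oriented outward, so no return is possible.

Suppose $\nu=1$, so that $x^*=P_i$. Each exit continues along the lift of some $\Gamma_{ij}$. By Lemma 4.1(2), this lift extends through $(1,P_j)$ to a point with $\lambda>1$. From the exit point onward, we obtain a compact regular arc that leaves $D$ transversally and does not meet it again. By the implicit function theorem, for small $\eta$ the perturbed zero set near this arc is a single arc with the same properties. The curve $\gamma_a$ follows it until $\lambda$ first reaches $1$, and ends there. □

### 4.3 The Polynomial Problem

By (R2), the equation $\psi_0(x,f)=h$ has a smooth solution $f=\Phi(x,h)$ for $|x|\le\frac34$ and $|h|\le c$, when $c$ is small. This solution has the sign of $h$. Take $G_0$ from Proposition 4.2 for this $c$.

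Define $F^0_i(x)=\Phi(x_i,(G_0)_i(x))$ for $\|x\|\le\frac58$ and $F^0(x)=x$ for $\|x\|\ge\frac34$, with a smooth convex combination in between. For $\|x\|\ge\frac12$, each $F^0_i$ has the sign of $x_i$. So the solution set of MCP$(F^0,\mathbb B)$ is the set $S$ of five zeros of $G_0$. The reformulation of this problem equals $G_0$ on $\|x\|\le\frac12$.

We record one more open condition. Let $N_h(x)=x-h\nabla H(x)^{-1}H(x)$ be the Newton map with steplength $h$. For $H=M_1$, in the coordinates $(y,w)$ it is

$$(y,w)\mapsto\bigl(y+hE,\ (1-h)w-h^2E^2\bigr),\qquad E=\frac{w^2-y^5}{5y^4}.$$

Its Jacobian determinant is $(1+hE_y)(1-h)-2h^2EE_w$. At a point $\hat x$ near $P_0$ with $y>0$ and $0<w<y^{5/2}$, we have $E<0$, $E_w>0$ and $E_y>-1$. Therefore

$$\det\nabla N_h(\hat x)>0\qquad\text{for all }h\in[0,1]. \tag{7}$$

By Weierstrass approximation and Hermite interpolation, there are polynomial maps arbitrarily close to $F^0$ in $C^{16}(\mathbb B)$ that have the same Taylor polynomials of degree 15 at the points of $S$. **Fix such a polynomial map $F$**, close enough that:

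- the solution set of MCP$(F,\mathbb B)$ is still $S$;
- its reformulation $H$ is within $\eta/2$ of $G_0$ in the $C^1$ norm on $\|x\|\le\frac12$;
- (7) holds.

The first requirement can be met because near $x^*\in S$, $\|F^0\|$ is at least a constant times $\|x-x^*\|^5$, while $\|F-F^0\|$ is at most a small constant times $\|x-x^*\|^{16}$. Note that $F$ does not depend on the parameters of the algorithm.

**Lemma 4.3** *Fix $\alpha$, $\sigma$ and $m_{\max}$. Consider a sequence of points $x\notin S$ tending to $x^*\in S$, from each of which Step 1 accepts a move to a point $x^+$. Then:*

1. *$x^+\to x^*$;*
2. *the direction of $H(x)$ approaches the $z$-axis at $x^*$;*
3. *eventually, Step 1 accepts no move from $x^+$.*

**Proof** Write $\Delta=x^+-x$, so that

$$\nabla H(x)\Delta=-hH(x),\qquad h\ge h_0:=\alpha^{m_{\max}}. \tag{8}$$

By (4) and (R3), the points $x^+$ are bounded and every cluster point $x'$ lies in $S$. By (8), $\nabla H(x^*)(x'-x^*)=0$. So $x'$ lies on the $y$-axis at $x^*$, which forces $x'=x^*$.

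Use the local coordinates at $x^*$. Put $r=\|H(x)\|$ and $m=\max(w^2,|y|^5)$. Then $r$ is comparable to $|y|^5+|w|$, so $\|x-x^*\|=O(r^{1/5})$ and $r=O(m^{1/2})$. By the choice of $F$, both $H$ and $\nabla H$ agree with the model up to $O(r^3)$. The two rows of (8) give

$$\Delta_z-2y\Delta_y=-hw+O(r^3),\qquad 5\nu y^4\Delta_y=h\,(w^2-\nu y^5)+O(r^3). \tag{9}$$

The first equation gives $w^+=(1-h)w-\Delta_y^2+O(r^3)$. Since $w^+=O(r)$ by (4), we obtain

$$\Delta_y=O(r^{1/2})=O(m^{1/4}).$$

Thus $y^4\Delta_y=O(m^{21/20})=o(m)$. As $h\ge h_0$, the second equation of (9) forces $w^2-\nu y^5=o(m)$. Hence $w^2$ and $|y|^5$ are both asymptotic to $m$.

The first component of $H(x)$ is therefore $O(w^2)$, which proves part 2. Moreover,

$$\|H(x)\|=(1+o(1))\,|y|^{5/2},\qquad y^+=y+O(|y|^{5/4})=(1+o(1))\,y .$$

In particular $x^+\ne x^*$. Suppose that a move from $x^+$ were accepted along a subsequence. The first estimate would then hold at $x^+$ as well, giving $\|H(x^+)\|/\|H(x)\|\to1$. This contradicts (4). □

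### 4.4 Behavior of the Iterates

**Theorem 4.4** *Apply the algorithm of Figure 1 to the polynomial problem of Section 4.3. Allow any parameters, any starting point, and any admissible choices in Steps 2 and 3. Then every infinite run makes infinitely many homotopy calls and satisfies $\operatorname{dist}(x^k,S)\to0$. For all large $k$, the solutions nearest to $x^k$ and to $x^{k+1}$ are different. In particular, $\{x^k\}$ does not converge.*

**Proof** Every Newton move and every homotopy call reduces $\|H\|$ by at least a fixed factor. By (R3), the iterates approach $S$. By Lemma 4.3, eventually no two Newton moves are consecutive, and the length of a Newton move tends to zero. So there are infinitely many homotopy calls, and $\tilde x^k-x^k\to0$.

Let $k$ be large, and let $x^*$ be the solution nearest to $x^k$. Since $\mu_k=O(r_k^2)$, fact (R2) shows that Proposition 4.2(3) applies with $G=H_{\mu_k}$ and $a=\tilde x^k$. Every point of the zero curve within $\delta$ of $x^*$ therefore satisfies

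$$\|H_{\mu_k}(x)\|\ge\tfrac34\bigl(r_k-O(r_k^2)\bigr)>\beta r_k/2 .$$

The same bound holds for limits of such points. Hence $\|x^{k+1}-x^*\|\ge\delta$, and $x^{k+1}$ is near a different solution. □

It remains to show that infinite runs are typical. This does not follow directly from Proposition 2.1, since the algorithm produces its own anchors.

**Theorem 4.5** *In the setting of Theorem 4.4, suppose that every $\mu_k$ is rational and that Step 3 returns the first point of the zero curve that meets the tolerance. Then for almost every $x^0\in\mathbb R^2$:*

1. *the run is infinite, every anchor is regular, and $\{x^k\}$ diverges;*
2. *for all large $k$, the Newton phase makes no move;*
3. *$\|H(x^{k+1})\|/\|H(x^k)\|\to\beta/2$.*

*As $\epsilon\to0$, the number of homotopy calls needed to reach $\theta<\epsilon$ is*

$$(1+o(1))\,\frac{\log(1/\epsilon)}{2\log(2/\beta)},$$

*and the total arc length tracked is at least a constant times $\log(1/\epsilon)$.*

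**Proof** Call a set *thin* if it lies in a countable union of semialgebraic sets of dimension at most one. Thin sets are null, and null semialgebraic subsets of the plane are thin [6]. The maps $H$ and $H_\mu$ are semialgebraic.

The polynomial $F_i$ does not vanish identically on either line $x_i=\pm1$. So by (R2), $H$ is analytic outside a finite set $T$, whose complement is connected. Since $\theta$ is not constant, its level sets are thin.

Let $X_0$ be the union of $S$, the level sets of $\theta$ that meet $T$, and the anchors that are not regular for $H_\mu$ for some rational $\mu>0$. By Proposition 2.1, $X_0$ is thin. We claim that the points outside $X_0$ from which one Newton move or one homotopy call can land in a given thin set form a thin set.

*Newton moves.* For each allowed $h$, the function $\det\nabla N_h$ is an analytic function on $\mathbb R^2\setminus T$ divided by a power of $\det\nabla H$. By (7), it is nonzero almost everywhere. So the preimage under $N_h$ of a null semialgebraic set is null and semialgebraic.

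*Homotopy calls.* Fix a rational $\mu$, and suppose that a call with anchor $a\notin X_0$ returns $x$. By (R1),

$$\|H_\mu(a)\|\ge(1-\beta/2)\|H(a)\|>\tfrac\beta2\|H(a)\|.$$

The tolerance is therefore first met with equality, and

$$a\in x+\mathbb R\,H_\mu(x),\qquad \|H(a)\|=\tfrac2\beta\|H_\mu(x)\|>0. \tag{10}$$

On the line in (10), $\theta$ is continuous and semialgebraic, is analytic off $T$, and tends to infinity in both directions. It can be constant on an interval only at a value in $\theta(T)$. Thus, for each $x$, only finitely many $a$ with $\theta(a)\notin\theta(T)$ satisfy (10). The relation (10) is semialgebraic. So when $x$ ranges over a semialgebraic set of dimension at most one, these points $a$ also form a set of dimension at most one [6]. This proves the claim.

Let $X_{j+1}$ consist of $X_j$ and all points from which one move or call can land in $X_j$. Then $X=\bigcup_jX_j$ is thin. If $x^0\notin X$, no iterate lies in $X_0$. So no iterate is a solution, and every anchor is regular. By (R3) and Proposition 2.1, every call succeeds. Together with Theorem 4.4, this proves part 1.

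For large $k$, the vector $H_{\mu_k}(x^{k+1})$ has norm $\beta r_k/2$ and, by (1), has the direction of $\tilde x^k-x^{k+1}$. It differs from $H(x^{k+1})$ by $O(r_k^2)$. By Theorem 4.4, the direction of $H(x^{k+1})$ therefore approaches a line joining the nearest solution to another solution. No such line is the $z$-axis at the nearest solution. Lemma 4.3(2) now gives part 2, and part 3 follows.

The count of calls follows from part 3. Each late call travels between small neighborhoods of distinct solutions, which gives the bound on arc length. □

## 5 Conclusions

The two convergence theorems of [4] cannot be strengthened in the directions studied here. For gradient problems, the homotopy guarantees an even Morse index at a nondegenerate endpoint, and a random anchor gives no further restriction on the index. For the hybrid algorithm, the logarithmic bound on homotopy calls has the right order. The iterates can diverge from almost every starting point, even for a polynomial problem in two variables with finitely many solutions.

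The examples have limitations. The results of Section 3 concern the homotopy alone, without the Newton phase. The polynomials come from an approximation argument, and we do not bound their degrees. The example of Section 4 is not monotone, and it relies on the cap $m_{\max}$ and on anchoring at the current point. Its solutions are singular, which is unavoidable when $\sigma<\frac12$, since a nonsingular cluster point would capture the Newton iteration [4, Theorem 2.9]. We do not know whether divergence can occur for an affine problem with isolated solutions.
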